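\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

\title{\bf Barrier Memory and Region of Attraction in the High-Gain Limit of Penalty-Based Safe Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper identifies the limit of the penalty-based safe stabilizing feedback of Mestres and Cort\'es as its penalty parameter tends to zero. We consider smooth control-affine systems whose state splits into directly actuated and unactuated variables. We assume a control Lyapunov function (CLF) that is convex, and a strict control barrier function (CBF) that is concave, in the actuated variables, together with nondegeneracy conditions. The two functions need not be compatible. We show that the trajectories converge to those of a reduced system with memory, in which the barrier value acts as a leaky peak detector. This system determines exactly which safe states are attracted to the origin uniformly in the penalty parameter. For one unactuated state and any number of inputs, we prove that, for small parameter, trajectories confined to a given compact set accumulate only at equilibria. In this case, a compact safe set is uniformly attracted to the origin if and only if an explicit scalar function has no nonzero root. Both conclusions fail with two or more unactuated states, and an example shows that the memory alone can sustain an oscillation.
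\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{eedback} designs that pursue safety and stability at once usually give priority to one of the two. The penalty-based controller of Mestres and Cort\'es~\cite{MC} enforces the inequality of a control barrier function (CBF) exactly, and rewards the decrease of a control Lyapunov function (CLF) with a weight $1/\epsilon$. Its stability guarantees require a small $\epsilon$, and they stop at the first level of the CLF at which the two functions are incompatible. This leaves open what a small $\epsilon$ does to the remaining safe states. We therefore ask whether the closed-loop system has a limit as $\epsilon\to0$, and what the region of attraction of that limit is. One might expect the controller to hold the actuated variables at the safe value that minimizes the CLF. In general it does not. The hard constraint bounds how fast the barrier value falls but not how fast it rises, and this asymmetry survives in the limit as memory.

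\subsubsection*{Literature Review}
Two lines of work are relevant here. The first concerns the closed-loop behavior of CBF-based controllers~\cite{Ames}. They can create undesired equilibria~\cite{Reis,Tan}, whose location and local stability are largely independent of the choice of CBF~\cite{Chen}. Inner estimates of the region of attraction appear in~\cite{MC,Cortez}, and~\cite{Wang} weakens compatibility to a condition on the boundary of the safe set. The global results closest to ours concern planar or linear systems. In~\cite[Proposition 4.5]{MCDC}, limit cycles of planar safety filters are excluded when the class $\mathcal K$ function is steep enough, and~\cite[Example 4.6]{MCDC} gives a cycle in dimension three. For linear systems with an affine CBF,~\cite{MMA} gives sufficient conditions for global stability, and~\cite{Kiss} determines the region of attraction in the plane. The latter also reports numerically a limit cycle of a three-state, single-input system with no undesired equilibria.

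The second line concerns singular limits. Without constraints, high-gain feedback reduces to a sliding motion~\cite{YKU,Marino}. Singular perturbations are used in~\cite{DCN} to lift safety certificates from reduced models, and~\cite{DH} relates CBF-based controllers to projected dynamics as the class $\mathcal K$ function becomes steep. Here that function is fixed. The fast dynamics is then nonsmooth and has continua of rest points, so Tikhonov's theorem does not apply directly. That fast-slow systems can have hysteretic limits is known from~\cite{Krejci,KM}. Our proofs also borrow Skorokhod's reflection formula~\cite{KS} and the cone technique of inertial manifold theory~\cite{MPS}.

\subsubsection*{Statement of Contributions}
We work under the structure, convexity and nondegeneracy assumptions of Section~\ref{sec:problem}. They allow nonlinear dynamics, non-convex safe sets and incompatible points. Our first contribution identifies the limit system and proves that it has unique solutions, to which the closed-loop trajectories converge. Our second contribution replaces the level-set estimate of~\cite{MC} by an exact description of the states that are attracted to the origin uniformly in $\epsilon$. Our third contribution shows that the number of unactuated states decides whether a small $\epsilon$ must suppress oscillations. With one such state, limit sets inside a given compact set consist of equilibria, and uniform convergence from a whole compact safe set reduces to a scalar test. In contrast with the results on limit cycles in~\cite{MCDC,Kiss}, this holds in every state dimension and requires neither linearity nor a steep class $\mathcal K$ function. With two or more unactuated states, a stable periodic orbit can exist for every $\epsilon$ although the origin is the only equilibrium.

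\section{Preliminaries on Penalty-Based Feedback}

We collect here\footnote{Smooth means $C^\infty$. We write $L_fV=\nabla V^Tf$ and regard $L_gV=g^T\nabla V$ as a column vector. The symbols $\nabla_y$ and $\nabla^2_y$ denote the gradient and Hessian with respect to $y$, and $\Gamma_\nu=\{x:V(x)\le\nu\}$. The $\omega$-limit set of a curve is the set of its accumulation points as $t\to\infty$.} the notions used later. Consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\real^n,\ u\in\real^m,
\end{equation}
with $f,g$ smooth and $f(0)=0$. The safe set is $\Cc=\{x:h(x)\ge0\}$, with $h$ smooth. Fix a locally Lipschitz, strictly increasing $\alpha:\real\to\real$ with $\alpha(0)=0$, and let $b:=L_fh+\alpha(h)$. An input $u$ is \emph{admissible} at $x$ if $b(x)+L_gh(x)^Tu\ge0$.

\begin{definition}[CLF, strict CBF and compatibility]
A smooth, proper, positive definite $V:\real^n\to\real$ is a \textbf{CLF} if $L_fV<0$ at every $x\ne0$ where $L_gV=0$. The function $h$ is a \textbf{strict CBF} if $b>0$ at every $x\in\Cc$ where $L_gh=0$. They are \textbf{compatible} at $x\in\Cc\setminus\{0\}$ if some admissible $u$ satisfies $L_fV+L_gV^Tu<0$.
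\end{definition}

The definition in~\cite{MC} also prescribes a decay rate for $V$. A point that is incompatible in our sense is incompatible for every such rate. After dropping terms that do not depend on $u$, the safety QP with stability penalty of~\cite{MC} is
\begin{equation}\label{eq:qp}
u_\epsilon(x)=\arg\min_{u\text{ admissible}}\ \tfrac12\norm u^2+\tfrac1\epsilon L_gV(x)^Tu .
\end{equation}
With $e:=\frac1\epsilon L_gh^TL_gV-b$, its solution is
\begin{equation}\label{eq:u}
u_\epsilon=-\frac1\epsilon L_gV+\frac{\max\{e,0\}}{\norm{L_gh}^2}L_gh,
\end{equation}
where the last term is zero if $e\le0$. For a strict CBF, $e<0$ near the points of $\Cc$ where $L_gh=0$, so $u_\epsilon$ is locally Lipschitz on a neighborhood of $\Cc$. In closed loop,
\begin{equation}\label{eq:hdot}
\dot h+\alpha(h)=\max\{-e,0\},
\end{equation}
and hence $\Cc$ is forward invariant. Comparing costs in~\eqref{eq:qp} gives, for every admissible $u$,
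\begin{equation}\label{eq:compare}
\dot V\le L_fV+L_gV^Tu+\tfrac\epsilon2\norm u^2 .
\end{equation}
A \emph{trajectory} is a closed-loop solution in $\Cc$, and $\Ac_\epsilon\subseteq\Cc$ is the set of states whose trajectory tends to the origin. We always take $\epsilon\le1$.

\section{Problem Statement}\label{sec:problem}

We consider systems~\eqref{eq:sys} of the form
\begin{equation}\label{eq:regular}
\dot z=p(z,y),\qquad \dot y=q(z,y)+G(z,y)u,
\end{equation}
where $x=(z,y)\in\real^d\times\real^m$, $d\ge1$, and $G$ is everywhere invertible. Thus $d=n-m$ counts the unactuated states. Every system with a constant input matrix of rank $m<n$ takes this form after a linear change of coordinates. We assume the following throughout.
\begin{itemize}
\item[(A1)] $V$ is a CLF, $P:=\nabla^2V(0)\succ0$, and $w^TP\frac{\partial f}{\partial x}(0)w<0$ for all $w\neq0$ with $g(0)^TPw=0$.
\item[(A2)] $h$ is a strict CBF and $h(0)>0$.
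\item[(A3)] $\nabla_y^2V\succ0$ and $\nabla_y^2h\preceq0$ on $\real^n$. Moreover, $\nabla_y^2h\prec0$ at the points of $\Cc$ where $\nabla_yh=0$.
\end{itemize}
Assumption (A1) says that the quadratic part of $V$ is a CLF for the linearization. Assumption (A3) concerns only the slices on which $z$ is constant. Its conditions on $h$ hold for backstepping barriers $h_0(z)-\norm{y-y_{\rm s}(z)}^2$~\cite{Taylor}, whatever the shape of the obstacle $\{h_0<0\}$. They also hold for high-order barriers $\nabla h_0(z)^Ty+h_0(z)$~\cite{Xiao} if $\nabla h_0\ne0$ on $\{h_0\ge0\}$. They exclude bounded obstacles in the directly actuated variables, such as the one simulated in~\cite{MC}.

\begin{problem}\label{pb}
Under (A1)--(A3), find the limit of the trajectories as $\epsilon\to0$ and the states that are attracted to the origin uniformly in $\epsilon$. Decide whether, for small $\epsilon$, anything other than an undesired equilibrium can keep a bounded trajectory from converging to the origin.
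\end{problem}

\section{The Limit Closed-Loop System}\label{sec:limit}

We first describe the states at which the large gain has no effect, then define the limit dynamics on them, and finally prove convergence.

\subsection{Slow States and Barrier Memory}

By (A3) and properness, $V(z,\cdot)$ has a unique critical point $y_0(z)$, which is its minimizer and is smooth in $z$. Let
\[
\sigma(z):=h(z,y_0(z)).
\]
Let $\Sc$ be the set of pairs $(z,\eta)$ such that $0\le\eta\le h(z,y)$ for some $y$. On $\Sc$, define
\[
Y(z,\eta):=\arg\min_y\{V(z,y):h(z,y)\ge\eta\}
\]
and $X(z,\eta):=(z,Y(z,\eta))$. The minimizer is unique by (A3). Finally, let $\Psi(x):=(z,h(x))$ and
\begin{align*}
\Sigma&:=\{(z,\eta)\in\Sc:\eta\ge\sigma(z)\},\\
\Pc&:=\{x\in\Cc:\exists\,\theta\in[0,1],\ (1-\theta)\nabla_yV=\theta\nabla_yh\}.
\end{align*}
The set $\Pc$ is closed, and $L_gh^TL_gV\ge0$ on it. The following result shows that $z$ and the barrier value are coordinates on $\Pc$.

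\begin{lemma}[Parametrization of the slow states]\label{lem:param}
\mbox{}
\begin{enumerate}
\item $Y$ is continuous on $\Sc$.
\item $\Psi$ maps $\Pc$ bijectively onto $\Sigma$, with inverse $X$.
\item $Y|_\Sigma$ is Lipschitz near every $(z,\eta)\in\Sigma$ such that $\nabla_yh(X(z,\eta))\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(z_j,\eta_j)\to(z,\eta)$ in $\Sc$ and $y=Y(z,\eta)$. There are $y_j\to y$ with $h(z_j,y_j)\ge\eta_j$ for large $j$. If $\nabla_yh(z,y)\ne0$, they are obtained by moving $y$ slightly along this gradient. Otherwise, (A3) and the implicit function theorem give maximizers $y_j\to y$ of $h(z_j,\cdot)$. Hence $V(X(z_j,\eta_j))\le V(z_j,y_j)\to V(z,y)$. So $Y(z_j,\eta_j)$ is bounded, and each of its accumulation points solves the problem defining $y$, and therefore equals $y$.

(ii) Let $x\in\Pc$. If $\theta<1$, then $y$ satisfies the KKT conditions of the convex problem defining $Y(z,h(x))$. If $\theta=1$, it is the only feasible point of that problem. In both cases $x=X(\Psi(x))$. If $\sigma(z)>h(x)$, then $y_0(z)$ would be feasible and hence equal to $y$, which is absurd. Thus $\Psi(x)\in\Sigma$. Conversely, let $(z,\eta)\in\Sigma$. The Fritz John conditions give $X(z,\eta)\in\Pc$. If $h(X(z,\eta))>\eta$, then $Y(z,\eta)=y_0(z)$ and $\sigma(z)>\eta$, a contradiction.

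(iii) Near such a point, $y=Y(z,\eta)$ solves $\nabla_yV=\lambda\nabla_yh$, $h=\eta$, with a continuous multiplier $\lambda\ge0$. The Jacobian of these equations in $(y,\lambda)$ is
\begin{equation}\label{eq:bordered}
\begin{pmatrix}\nabla_y^2V-\lambda\nabla_y^2h&-\nabla_yh\\ \nabla_yh^T&0\end{pmatrix}.
\end{equation}
It is invertible because its first block is positive definite and $\nabla_yh\neq0$. The implicit function theorem gives the claim.
\end{proof}

\begin{definition}[Limit system]\label{def:limit}
A continuous curve $\xi=(z,\eta)$ in $\Sigma$ is a \textbf{limit solution} if
\[
\dot z=p(z,Y(z,\eta))
\]
and the function $k(t):=\eta(t)-\eta(0)+\int_0^t\alpha(\eta)$ is nondecreasing, and constant on every interval where $\eta>\sigma(z)$.
\end{definition}

Thus $\eta$ decays according to $\dot\eta=-\alpha(\eta)$ except when $\sigma(z)$ pushes it up. Skorokhod's lemma~\cite[Lemma 3.6.14]{KS} states that, for a continuous $\ell$ with $\ell(0)\le0$, there is exactly one continuous nondecreasing $k\ge\ell$ with $k(0)=0$ that is constant on intervals where $k>\ell$, namely
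\begin{equation}\label{eq:skor}
k(t)=\max\{0,\max_{0\le s\le t}\ell(s)\}.
\end{equation}
The condition on $k$ in Definition~\ref{def:limit} is therefore equivalent to~\eqref{eq:skor} with $\ell(t)=\sigma(z(t))-\eta(0)+\int_0^t\alpha(\eta)$. For $\alpha(r)=ar$, it describes the leaky peak detector
\[
\eta(t)=\max\Big\{e^{-at}\eta(0),\ \max_{0\le s\le t}e^{-a(t-s)}\sigma(z(s))\Big\}.
\]
The map $Y$ need not be Lipschitz where $\nabla_yh=0$. Strictness of the CBF compensates for this.

\begin{lemma}[Uniqueness]\label{lem:unique}
Two limit solutions with the same initial value agree for all $t\ge0$ at which both are defined.
\end{lemma}
\begin{proof}
It suffices to show that two such solutions $(z,\eta)$ and $(z',\eta')$ agree for small $t$. Let $\bar x=X(z(0),\eta(0))$.

\textbf{Case 1: $\nabla_yh(\bar x)\ne0$.} Fix $t$ and let $D=\max_{[0,t]}|\sigma(z)-\sigma(z')|$. On a subinterval of $[0,t]$ where $\eta-\eta'>D$, we have $\eta>\sigma(z)$ and $\alpha(\eta)>\alpha(\eta')$, so $\eta-\eta'$ is nonincreasing there. It follows that $\eta-\eta'\le D$, and by symmetry $|\eta-\eta'|\le D$ on $[0,t]$. By Lemma~\ref{lem:param}(iii), $\norm{\dot z(t)-\dot z'(t)}\le M\max_{[0,t]}\norm{z-z'}$ for some $M$ and all small $t$. Gronwall's inequality gives $z=z'$, and then $\eta=\eta'$.

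\textbf{Case 2: $\nabla_yh(\bar x)=0$ and $\eta(0)=\sigma(z(0))$.} The continuous function $\nabla\sigma(z)^T\dot z+\alpha(\eta)$ equals $b(\bar x)>0$ at $t=0$. Hence, for small $t$, $\eta-\sigma(z)$ decreases wherever it is positive, and so it remains zero. Both solutions then obey the smooth equation $\dot z=p(z,y_0(z))$.

\textbf{Case 3: $\nabla_yh(\bar x)=0$ and $\eta(0)>\sigma(z(0))$.} For small $t$, both $\eta$ and $\eta'$ solve $\dot\eta=-\alpha(\eta)$, so they agree. The function $\bar h(z):=\max_yh(z,y)$ is smooth near $z(0)$. Put $w:=\bar h(z)-\eta$ and $w':=\bar h(z')-\eta$. Both vanish at $t=0$ with derivative $b(\bar x)$, so $w,w'\ge b(\bar x)t/2$ for small $t$.

Since $\nabla_yV(\bar x)\ne0$, the points of $\Pc$ near $\bar x$ solve $\nabla_yh=\mu\nabla_yV$ with $\mu\ge0$ small. This equation determines $y$ as a smooth function of $(z,\mu)$. At $\mu=0$, the quantity $\bar h(z)-h(z,y)$ vanishes together with its first $\mu$-derivative, and its second $\mu$-derivative is $-\nabla_yV^T(\nabla_y^2h)^{-1}\nabla_yV>0$. Therefore $\sqrt w=\mu\,a(z,\mu)$ with $a$ smooth and positive. Solving for $\mu$ shows that $Y$ is a smooth function of $(z,\sqrt w)$. As $|\sqrt w-\sqrt{w'}|=|w-w'|/(\sqrt w+\sqrt{w'})$, we obtain
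\[
\norm{\dot z-\dot z'}\le M(1+t^{-1/2})\norm{z-z'} .
\]
The coefficient is integrable, so Gronwall's inequality applies.
\end{proof}

\subsection{Convergence of the Trajectories}

Let $v(x)$ be the projection of $-L_gV(x)$ onto the cone $\{u:L_gh(x)^Tu\ge0\}$. Then $L_gV^Tv=-\norm v^2$. On the open set $\{L_gh\ne0\}$, which contains $\Cc\setminus\Pc$,
\begin{equation}\label{eq:v}
v=-L_gV+\frac{\max\{L_gh^TL_gV,0\}}{\norm{L_gh}^2}L_gh .
\end{equation}
There $v$ is locally Lipschitz, and its zeros in $\Cc$ are the points of $\Pc$. We measure the deviation from $\Pc$ by
\[
\Delta(x):=V(x)-V^*(\Psi(x)),\qquad V^*:=V\circ X .
\]
By Lemma~\ref{lem:param}, $\Delta$ is continuous and nonnegative on $\Cc$ and vanishes exactly on $\Pc$. Note that $V^*$ is nondecreasing in $\eta$.

\begin{lemma}[Attractivity of the slow states]\label{lem:track}
Let $K\subseteq\Cc$ be compact.
\begin{enumerate}
\item There is $M>0$ such that $\dot V\le M$ on $K$ for all $\epsilon$.
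\item For each $\delta>0$ there are $\bar\epsilon,\bar\tau>0$ with the following property. If $\epsilon<\bar\epsilon$, a trajectory lies in $K$ on $[0,t]$, and either $t>\epsilon\bar\tau$ or $\Delta(x(0))\le\delta$, then $\Delta(x(t))\le2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The admissible input of least norm, $u_0(x)$, is continuous by (A2). The input $u_0+v/\epsilon$ is also admissible. Substituting it in~\eqref{eq:compare} gives $\dot V\le M-\norm v^2/(2\epsilon)$ on $K$, which proves (i).

On the compact set $K\cap\{\Delta\ge\delta\}$, $\norm v$ has a positive lower bound. For small $\epsilon$ we thus have $\dot V\le-c/\epsilon$ there, with $c>0$. Any interval $[s,t]$ on which $\Delta\ge\delta$ then has length at most $\epsilon\bar\tau$, where $\bar\tau=1+\max_KV/c$.

For such an interval, let $\eta'=\min\{h(x(s)),h(x(t))\}$. Since $\dot z$ is bounded and $\dot h\ge-\alpha(h)$, the point $(z(t),\eta')$ is within $O(\epsilon)$ of $\Psi(x(s))$. The function $V^*$ is uniformly continuous on the compact set $\{(z,\eta):(z,y)\in K,\ 0\le\eta\le h(z,y)\}$. So, for small $\epsilon$,
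\[
V^*(\Psi(x(t)))\ge V^*(z(t),\eta')\ge V^*(\Psi(x(s)))-\delta .
\]
As $V(x(t))\le V(x(s))$, this yields $\Delta(x(t))\le\Delta(x(s))+\delta$. If $\Delta(x(t))>\delta$, either hypothesis in (ii) provides a last time $s<t$ with $\Delta(x(s))=\delta$, and (ii) follows.
\end{proof}

Next we identify the motion near $\Pc$. The main point is that the barrier value gains nothing on its nominal decay while it is above $\sigma(z)$.

\begin{proposition}[Limits of slow trajectories]\label{prop:compact}
Let $K\subseteq\Cc$ be compact and let $x_j:[0,T]\to K$ be trajectories with parameters $\epsilon_j\to0$ and $\Delta(x_j(0))\to0$. Then a subsequence converges uniformly to $X(\xi)$, where $\xi$ is a limit solution.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:track}, the distance from $x_j(t)$ to $\Pc\cap K$ tends to zero uniformly. Define $\eta_j=h(x_j)$, $I_j(t)=\int_0^t\alpha(\eta_j)$, and
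\[
k_j=\eta_j-\eta_j(0)+I_j,\qquad \ell_j=\sigma(z_j)-\eta_j(0)+I_j .
\]
Since $L_gh^TL_gV\ge0$ on $\Pc$, equation~\eqref{eq:hdot} gives $0\le\dot k_j\le\rho_j/\epsilon_j$ with $\rho_j\to0$.

Fix $\delta>0$. On $K\cap\{h\ge\sigma+\delta\}$ we have $y\ne y_0(z)$, so $\norm{L_gV}^2\ge c>0$. Let $B_j$ be the set of times at which $\dot k_j>0$ and $k_j-\ell_j=\eta_j-\sigma(z_j)\ge\delta$. At those times $e<0$, so $\dot V\le L_fV-c/\epsilon_j$. Since $\dot V\le M$ at all times and $V$ is bounded on $K$, the measure of $B_j$ is $O(\epsilon_j)$. Therefore
\begin{equation}\label{eq:nogain}
\int_{\{k_j-\ell_j\ge\delta\}}\dot k_j\,dt=O(\rho_j)\to0 .
\end{equation}

Let $\hat k_j$ be obtained from $\ell_j$ by formula~\eqref{eq:skor}. Because $h\ge\sigma$ on $\Pc$, we have $k_j\ge\ell_j-o(1)$ uniformly. As $k_j$ is nondecreasing and $k_j(0)=0$, this gives $k_j\ge\hat k_j-o(1)$. Conversely, suppose $k_j(t)>\hat k_j(t)+\delta$ and choose $s<t$ with $k_j(s)=\hat k_j(t)+\delta$. Then $k_j-\ell_j\ge\delta$ on $[s,t]$, and~\eqref{eq:nogain} gives $k_j(t)\le\hat k_j(t)+\delta+o(1)$. Since $\delta$ is arbitrary, $k_j-\hat k_j\to0$ uniformly.

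The functions $z_j$ and $I_j$ are bounded and equi-Lipschitz. Pass to a subsequence along which they converge uniformly and $\eta_j(0)$ converges. Then $\ell_j$, $k_j$ and $\eta_j$ converge uniformly, and their limits satisfy~\eqref{eq:skor}. Let $\xi=\lim(z_j,\eta_j)$. If $t_j\to t$, every accumulation point of $x_j(t_j)$ lies in $\Pc$ and is mapped by $\Psi$ to $\xi(t)$. By Lemma~\ref{lem:param}, $\xi(t)\in\Sigma$ and $x_j\to X(\xi)$ uniformly. Passing to the limit in $\dot z_j=p(x_j)$ completes the proof.
\end{proof}

It remains to describe how a trajectory reaches $\Pc$. Given $x\in\Cc$ with $L_gh(x)\neq0$, consider the maximal solution in $\{L_gh\ne0\}$ of
\begin{equation}\label{eq:layer}
dz/d\tau=0,\qquad dy/d\tau=Gv,
\end{equation}
starting at $x$. Along it $V$ does not increase and $h$ does not decrease, so it is bounded and $\Delta$ does not increase. In fact $\Delta\to0$. Otherwise the solution would stay in a compact subset of $\Cc\setminus\Pc$, exist for all $\tau\ge0$, and have $dV/d\tau=-\norm v^2$ bounded away from zero. Hence the solution converges to $X(z,\eta^+)$, where $\eta^+$ is the limit of $h$ along it.

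We define the \emph{initial jump} by $J(x):=(z,\eta^+)\in\Sigma$, and set $J(x):=\Psi(x)$ if $L_gh(x)=0$. Then $J=\Psi$ on $\Pc$. For $m=1$, $\eta^+$ is the maximum of $h(z,\cdot)$ on the segment from $y$ to $y_0(z)$.

\begin{theorem}[High-gain limit]\label{thm:limit}
Assume (A1)--(A3) and let $x\in\Cc$. There is a unique maximal limit solution $\xi:[0,T^*)\to\Sigma$ with $\xi(0)=J(x)$. Let $x_j$ be trajectories with $\epsilon_j\to0$ and $x_j(0)\to x$. For $0<t_0<T<T^*$ and large $j$, the $x_j$ are defined and uniformly bounded on $[0,T]$, and $x_j\to X(\xi)$ uniformly on $[t_0,T]$. If the $x_j$ stay in a common compact set for all $t\ge0$, then $T^*=\infty$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:track}(i), a trajectory that starts in $\Gamma_\nu$ stays in $\Gamma_{\nu+1}$ for a time $T_\nu>0$ independent of $\epsilon$. Proposition~\ref{prop:compact}, applied to trajectories from a fixed point of $\Pc$, therefore yields a local limit solution from every point of $\Sigma$. Lemma~\ref{lem:unique} gives the unique maximal one.

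We claim that $x_j(t_j)\to X(J(x))$ for some $t_j\to0$. If $L_gh(x)=0$, take $t_j=0$. Otherwise, \eqref{eq:u} and~\eqref{eq:v} show that $\epsilon u_\epsilon\to v$ uniformly on compact subsets of $\{L_gh\neq0\}$. By continuous dependence, $x_j(\epsilon_j\tau)$ converges to the solution of~\eqref{eq:layer} for each $\tau$ in its domain. A diagonal argument gives the claim.

Take $\nu$ larger than $V(x)$ and $\max_{[0,T]}V(X(\xi))$, and split $[0,T]$ into intervals of length at most $T_\nu$. On the first interval, the curves $x_j(t_j+\cdot)$ lie in $\Gamma_{\nu+1}$ for large $j$. By Proposition~\ref{prop:compact} and uniqueness, they converge uniformly to $X(\xi)$. In particular, they end in $\Gamma_\nu$ for large $j$, and the argument repeats on the next interval. The shift by $t_j$ can be removed on $[t_0,T]$ because $X(\xi)$ is uniformly continuous on $[0,T]$. The last assertion follows by applying Proposition~\ref{prop:compact} to $x_j(t_j+\cdot)$ on arbitrarily long intervals.
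\end{proof}

\begin{remark}[What the limit retains]
The limit system depends only on $p$, $V$, $h$ and $\alpha$. The matrix $G$ enters only through the initial jump, and $q$ does not enter at all. In particular, centering~\eqref{eq:qp} at a smooth nominal controller that vanishes at the origin, as in~\cite[Remark 1]{MC}, leaves the limit unchanged. \hfill$\bullet$
\end{remark}

\section{Analysis of the Region of Attraction}

We now use the limit system to settle the rest of Problem~\ref{pb}. We treat general $d$ first, and then separate $d=1$ from $d\ge2$.

\subsection{States Attracted Uniformly in the Penalty Parameter}

We begin with a neighborhood of the origin that works for all small $\epsilon$.

\begin{lemma}[Uniform local stability]\label{lem:local}
There are $\nu_0,\gamma,\epsilon_0>0$ such that $\Nc:=\Gamma_{\nu_0}\subset\Cc$ and $\dot V\le-\gamma V$ on $\Nc$ for all $\epsilon\le\epsilon_0$.
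\end{lemma}
\begin{proof}
By (A1) and compactness of the unit sphere, the quadratic form $w^TP\frac{\partial f}{\partial x}(0)w-\frac c2\norm{g(0)^TPw}^2$ is negative definite for some $c\ge1$. By Taylor's theorem, $L_fV-\frac c2\norm{L_gV}^2\le-\gamma V$ near the origin for some $\gamma>0$. The input $-cL_gV$ is admissible near the origin because $b(0)>0$. Substituting it in~\eqref{eq:compare} gives the result with $\epsilon_0=1/c$.
\end{proof}

Let $\Ac_0$ be the set of $x\in\Cc$ such that the limit solution $\xi$ from $J(x)$ exists for all $t\ge0$ and $X(\xi(t))\to0$.

\begin{theorem}[Exact uniform region of attraction]\label{thm:roa}
Under (A1)--(A3), $\Ac_0$ is open in $\Cc$ and the following hold.
\begin{enumerate}
\item For each compact $K\subseteq\Ac_0$ there are $\bar\epsilon,M>0$ such that, for $\epsilon<\bar\epsilon$, all trajectories from $K$ satisfy $V(x(t))\le Me^{-\gamma t}$ for $t\geq0$. In particular, $K\subseteq\Ac_\epsilon$.
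\item If, along some sequence $\epsilon_j\to0$, the trajectories from $x$ reach $\Nc$ within a fixed time and without leaving a fixed bounded set, then $x\in\Ac_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (ii), Lemma~\ref{lem:local} gives $V(x_j(t))\le Me^{-\gamma t}$ for large $j$, with $M$ independent of $j$. By Theorem~\ref{thm:limit}, $T^*=\infty$ and $X(\xi)$ satisfies the same bound.

Now let $x\in\Ac_0$ and choose $T>0$ with $V(X(\xi(T)))<\nu_0$. There is a neighborhood $U$ of $x$ in $\Cc$ such that, for all small $\epsilon$, the trajectories from $U$ are uniformly bounded on $[0,T]$ and lie in $\Nc$ at time $T$. Otherwise we could build a sequence that contradicts Theorem~\ref{thm:limit}. By (ii), $U\subseteq\Ac_0$, so $\Ac_0$ is open in $\Cc$. Covering $K$ by finitely many such neighborhoods and using Lemma~\ref{lem:local} proves (i).
\end{proof}

A state outside $\Ac_0$ may still belong to $\Ac_\epsilon$, but the sum of its time to reach $\Nc$ and its largest excursion then diverges as $\epsilon\to0$.

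The set $\Ac_0$ contains the estimate of~\cite[Theorem 5.3]{MC}. Indeed, by (A2), at a compatible point some input decreases $V$ and is strictly admissible, and it keeps both properties nearby. If $\Gamma_\nu\cap\Cc$ has no incompatible points, compactness and~\eqref{eq:compare} then make $\dot V$ uniformly negative on $(\Gamma_\nu\cap\Cc)\setminus\Nc$ for small $\epsilon$, so (ii) applies.

\subsection{Ruling out Oscillations with One Unactuated State}

For $z$ in the projection of $\Cc$, let
\[
\phi(z):=p(z,Y(z,0))
\]
be the unactuated velocity at the safe point of the slice with the least value of $V$. This function depends on $\Cc$, but not on the CBF that describes it, nor on $\alpha$, $q$ or $G$. Define
\[
\Ec:=\{x\in\Pc:h(x)=0,\ p(x)=0\}.
\]
We will use repeatedly that
\begin{equation}\label{eq:clf0}
\nabla_yV(x)=0\ \text{ and }\ p(x)=0\quad\Longrightarrow\quad x=0,
\end{equation}
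which holds because $L_gV$ and $L_fV$ both vanish at such a point. Since $Y(0,0)=0$ and $h(0)>0$, it follows that $\Ec=\{X(z,0):z\ne0,\ \phi(z)=0\}$.

The next result takes the place of the Poincar\'e--Bendixson theorem. Its proof examines the point where the barrier value is largest.

\begin{lemma}[Point of largest barrier value]\label{lem:top}
Let $d=1$ and let $\Omega\subseteq\Pc\setminus\{0\}$ be nonempty and compact. Suppose that
\begin{itemize}
\item[(H1)] each point of $\Omega$ equals $X(\xi(1))$ for a limit solution $\xi$ with $X(\xi([0,1]))\subseteq\Omega$;
\item[(H2)] each nonempty slice $\Omega\cap\{z=a\}$ contains a point where $p\le0$ and a point where $p\ge0$.
\end{itemize}
Then $\Omega\subseteq\Ec$.
\end{lemma}
\begin{proof}
Let $x^*=(z^*,y^*)$ maximize $h$ on $\Omega$, and suppose $h(x^*)>0$. Then $h(x^*)=\sigma(z^*)$, since otherwise $\eta$ would be strictly decreasing just before the solution in (H1) arrives at $x^*$. Every $x\in\Omega$ with $z=z^*$ satisfies $\sigma(z^*)\le h(x)\le h(x^*)$, so $x=x^*$ by Lemma~\ref{lem:param}(ii). Now (H2) gives $p(x^*)=0$. Since $y^*=y_0(z^*)$, \eqref{eq:clf0} gives $x^*=0$, a contradiction. Hence $h=0$ on $\Omega$. Each nonempty slice of $\Omega$ is then a single point, and (H2) gives $p=0$ on $\Omega$.
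\end{proof}

Property (H2) holds for the $\omega$-limit set of any bounded continuous curve $x(\cdot)$ whose scalar component $z$ satisfies $\dot z=p(x)$. To see this, suppose $p>0$ on a nonempty slice $\{z=a\}$ of that set. Then there are $r,c>0$ such that, for large $t$, $|z(t)-a|\le r$ implies $\dot z(t)\ge c$. So $z$ eventually leaves $[a-r,a+r]$ and never returns, which is impossible. The case $p<0$ is symmetric. By extracting subsequences, (H2) also passes to Hausdorff limits of compact sets.

\begin{theorem}[No oscillations]\label{thm:one}
Assume (A1)--(A3) and $d=1$. For each compact $K\subseteq\Cc$ and $\rho>0$ there is $\bar\epsilon>0$ such that the following holds for $\epsilon<\bar\epsilon$. Every trajectory that stays in $K$ either converges to the origin, or has an $\omega$-limit set that consists of equilibria with $h=0$ within distance $\rho$ of $\Ec$. In particular, $K$ contains no nonconstant periodic orbit.
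\end{theorem}
\begin{proof}
Suppose the conclusion fails for trajectories with $\epsilon_j\to0$, and let $\Omega_j$ be their $\omega$-limit sets. These are compact and invariant in both time directions. By Lemma~\ref{lem:local}, they avoid the interior of $\Nc$ for large $j$. Pass to a subsequence along which they converge to a compact set $\Omega$ in the Hausdorff metric.

\textbf{Step 1: $\Omega\subseteq\Ec$.} Invariance and Lemma~\ref{lem:track}(ii) give $\Omega\subseteq\Pc\setminus\{0\}$. Proposition~\ref{prop:compact}, applied to orbit segments of duration one in $\Omega_j$, gives (H1). Property (H2) was shown above, so Lemma~\ref{lem:top} applies.

\textbf{Step 2: the dynamics near $\Omega$.} On $\Ec$ we have $\nabla_yV\ne0$ by~\eqref{eq:clf0}. Also $\nabla_yh\ne0$, since otherwise $b=0$, contrary to (A2). Hence $\lambda:=L_gh^TL_gV/\norm{L_gh}^2$ is smooth and positive on a compact neighborhood $U$ of $\Omega$. On $U$,
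\[
H:=\nabla_y^2V-\lambda\nabla_y^2h\succ0,
\]
and on $\Omega$, $\nabla_yV=\lambda\nabla_yh$. For large $j$, $\Omega_j\subset U$ and $e>0$ on $U$. Then $\dot h=-\alpha(h)$ on $U$, so $h=0$ on $\Omega_j$. By~\eqref{eq:u}, the closed loop on $U$ is
\[
\dot z=p(x),\qquad\dot y=r(x)+\tfrac1\epsilon\Phi(x),
\]
where $r$ is Lipschitz and independent of $\epsilon$, and
\[
\Phi=-N\nabla_yV,\qquad N=G\Big(I-\frac{L_ghL_gh^T}{\norm{L_gh}^2}\Big)G^T .
\]
The matrix $N$ is positive semidefinite, with kernel spanned by $\nabla_yh$. Thus $\Phi=-N\nabla_y(V-\lambda_0h)$ for every constant $\lambda_0$. Choosing $\lambda_0=\lambda(x)$ at a given $x\in\Omega$ shows that
\begin{equation}\label{eq:Phi}
\Phi=0,\qquad \partial_y\Phi=-NH\qquad\text{on }\Omega .
\end{equation}

\textbf{Step 3: a cone estimate.} Consider the compact set of triples $(x,\zeta,w)\in\Omega\times[-1,1]\times\real^m$ with $w^THw=1$ and $\partial_zh\,\zeta+\nabla_yh^Tw=0$. On it, define
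\[
Q:=2w^TH(\partial_z\Phi\,\zeta+\partial_y\Phi\,w).
\]
If $\zeta=0$, then $Q=-2(Hw)^TN(Hw)$. This is negative, because $Hw\in\ker N$ and $\nabla_yh^Tw=0$ would give $w^THw=0$. By compactness, there are $\kappa\in(0,1)$ and $c>0$ such that $Q\le-2c$ whenever $\zeta^2\le\kappa$.

For $x,x'\in U$, write $(\delta z,\delta y)=x-x'$ and $E=\delta y^TH(x)\delta y$. By Lemma~\ref{lem:param}(iii), $\Omega$ is a Lipschitz graph over $z$. We can therefore decrease $\kappa$ so that no two distinct points of $\Omega$ satisfy $\delta z^2\le\kappa E$. We claim that, for large $j$ and all distinct $x,x'\in\Omega_j$,
\begin{equation}\label{eq:cone}
\delta z^2\le\kappa E\quad\Longrightarrow\quad\dot E\le-cE/\epsilon_j .
\end{equation}
If not, take violating pairs along a subsequence. After a further extraction, both points converge to the same point of $\Omega$, by the choice of $\kappa$, and $(\delta z,\delta y)/\sqrt E$ converges to some $(\zeta,w)$. Since $h=0$ on $\Omega_j$, the limit is one of the triples above, with $\zeta^2\le\kappa$. By~\eqref{eq:Phi}, $\epsilon_j\dot x\to0$, and hence $\epsilon_j\dot H\to0$. Therefore $\epsilon_j\dot E/E\to Q\le-2c$, a contradiction.

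\textbf{Step 4: conclusion.} Consider two orbits in $\Omega_j$ that are distinct at $t=0$, and hence at all times. When $\delta z^2\le\kappa E$, we have $|\frac{d}{dt}\delta z^2|\le ME$ with $M$ independent of $j$. So, for large $j$, \eqref{eq:cone} shows that $\kappa E-\delta z^2$ has a negative derivative whenever it vanishes. If $\delta z(0)=0$, this function is positive at $t=0$, and therefore for all $t\le0$. Then~\eqref{eq:cone} gives $E\to\infty$ as $t\to-\infty$, which contradicts the compactness of $\Omega_j$.

Hence $z$ is injective on $\Omega_j$ for large $j$. By (H2), $p=0$ on $\Omega_j$. So $z$ is constant along each orbit in $\Omega_j$, and by injectivity each orbit is an equilibrium. Since $\Omega_j\to\Omega\subseteq\Ec$, the conclusion holds for large $j$, a contradiction.
\end{proof}

For a compact safe set, compatibility can now be replaced by a test on one scalar function.

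\begin{corollary}[Convergence from the whole safe set]\label{cor:global}
Assume (A1)--(A3), $d=1$ and $\Cc$ compact. Then $\Ac_0=\Cc$ if and only if $\phi$ has no nonzero root. In that case $\Ac_\epsilon=\Cc$ for all small $\epsilon$. If instead $\phi$ takes both signs in every neighborhood of some nonzero root, there is an undesired equilibrium for all small $\epsilon$.
\end{corollary}
\begin{proof}
Each point of $\Ec$ gives a constant limit solution, so $\Ac_0=\Cc$ requires $\Ec=\emptyset$. Conversely, let $\Ec=\emptyset$. By Theorem~\ref{thm:limit}, every maximal limit solution $\xi$ exists for all $t\ge0$. By~\eqref{eq:skor}, its time shifts are equi-Lipschitz and their locally uniform limits are limit solutions. The $\omega$-limit set of $X(\xi)$ thus satisfies (H1) and (H2), and so it contains the origin by Lemma~\ref{lem:top}. Hence $X(\xi)$ enters $\Nc$, which lies in $\Ac_0$ by Theorem~\ref{thm:roa}(ii). This proves $\Ac_0=\Cc$, and Theorem~\ref{thm:roa}(i) gives $\Ac_\epsilon=\Cc$ for small $\epsilon$.

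For the last claim, the KKT conditions of~\eqref{eq:qp} show that $x$ is an equilibrium, with $u_\epsilon=-G^{-1}q$, if $p(x)=0$ and
\[
\nabla_yV-\lambda\nabla_yh=\epsilon(GG^T)^{-1}q,\qquad h=0,\qquad\lambda>0 .
\]
Near the point of $\Ec$ given by the root, the invertibility of~\eqref{eq:bordered} lets us solve the displayed conditions smoothly for $(y,\lambda)$ in terms of $(z,\epsilon)$. Then $p=\phi(z)+O(\epsilon)$, and the intermediate value theorem gives a zero of $p$ for all small $\epsilon$.
\end{proof}

In particular, suppose in addition that the nonzero roots of $\phi$ are simple. Then, for small $\epsilon$, the whole safe set is attracted to the origin exactly when there is no undesired equilibrium. The outcome is the same for all $h$ and $\alpha$ that satisfy our assumptions for the given $\Cc$, although the threshold on $\epsilon$ may depend on them. This is a global counterpart of the local independence results in~\cite{Chen}.

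\subsection{Two or More Unactuated States}

The restriction to $d=1$ cannot be relaxed.

\begin{proposition}[Oscillations for every penalty parameter]\label{prop:two}
For all $d\ge2$ and $m\ge1$ there are polynomial $f,g,V,h$, with $\Cc$ compact and $\Ec=\emptyset$, that satisfy (A1)--(A3) for every $\alpha$ and have the following property. For every $\alpha$ and $\epsilon$, the origin is the only equilibrium in $\Cc$, and $\Cc$ contains an asymptotically stable periodic orbit.
\end{proposition}
\begin{proof}
First let $d=2$ and $m=1$. Write $s=\norm z^2$, let $R$ be the rotation by $\pi/2$, and take
\begin{gather*}
\dot z=Rz+\psi z,\qquad\dot y=u,\qquad\psi=2y(2s-y)-1,\\
V=\tfrac12(s+y^2),\qquad h=1-s-(y-2s)^2 .
\end{gather*}
If $L_gV=0$, then $L_fV=-s$. If $L_gh=0$ in $\Cc$, then $b=2s+\alpha(1-s)>0$. The remaining conditions in (A1)--(A3) are immediate. Moreover, $\dot z=0$ only if $z=0$, so $\Ec=\emptyset$. At safe points with $z=0$ we have $e<0$ and $\dot y=-y/\epsilon$, so the origin is the only equilibrium.

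On the circle $s=\sqrt3/2$, $y=(\sqrt3+1)/2$, we have $h=\psi=b=0$ and $L_gh\,L_gV>0$. Hence $e>0$ near it, for every $\epsilon$. Use $s$, $h$ and the polar angle of $z$ as coordinates. The angle grows at unit rate, and
\[
\dot h=-\alpha(h),\qquad\dot s=2s\psi,\qquad\psi=2(2s-w)w-1,
\]
where $w=\sqrt{1-s-h}$. On the circle, $\partial_s\psi=4w+2-2s/w=\sqrt3-3<0$. The system for $(h,s)$ is triangular, so the circle is an asymptotically stable periodic orbit.

For larger $d$ or $m$, append states with $\dot z'=-z'$ and $\dot y'=u'$. Add $\frac12(\norm{z'}^2+\norm{y'}^2)$ to $V$ and subtract $\norm{z'}^2+\norm{y'}^2$ from $h$. The assumptions and the absence of undesired equilibria are checked in the same way. By~\eqref{eq:u}, the appended states decay exponentially along every trajectory. They enter the equations for $(h,s)$ only through $w$, so the orbit remains asymptotically stable.
\end{proof}

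In this construction $\Cc$ is a sublevel set of the CLF $1-h$. The oscillation is thus caused by the feedback, and not by a limitation of the plant.

\section{Examples}

We give two examples, both worked out analytically. The first applies Corollary~\ref{cor:global} where compatibility fails. The second isolates the effect of the memory.

\subsubsection*{A winding tube}
Let $d=1$, let $m$, $q$ and $G$ be arbitrary, and let $\mathbf e_1$ be the first coordinate vector of $\real^m$. For $0\le\beta\le3/2$, take $\alpha(r)=8r$ and
\begin{gather*}
p=-z+\beta y_1,\qquad V=\tfrac12z^2+\norm y^2,\\
h=1-z^2-3\norm{y-\tfrac83z(1-z^2)\mathbf e_1}^2 .
\end{gather*}
The safe set is a compact, non-convex tube. At its points with $L_gh=0$,
\[
b=2z^2+(1-z^2)(8-\tfrac{16}3\beta z^2)>0,
\]
and (A1)--(A3) hold. The function $\phi$ is odd. On $[0,1]$, it equals $-z+\beta\max\{\chi(z),0\}$, where
\[
\chi(z)=\tfrac83z(1-z^2)-\sqrt{(1-z^2)/3}.
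\]
The identity $3(1-z^2)-(5z-8z^3)^2=(1-4z^2)^2(3-4z^2)$ shows that $\chi(z)\le z$ on $[0,1]$, with equality at $z=1/2$. If $\beta<1$, Corollary~\ref{cor:global} therefore gives $\Ac_\epsilon=\Cc$ for all small $\epsilon$. If $\beta>1$, then $\phi$ changes sign at an isolated root in $(1/2,1)$, and an undesired equilibrium exists for all small $\epsilon$.

The conclusion for $\beta<1$ cannot be obtained from compatibility of $V$ and $h$, even on the boundary alone. At the boundary point $X(4/5,0)$, every admissible input gives $\dot V\ge(z+2\chi\chi')\phi(z)$. Here $z+2\chi\chi'\approx-0.62$ and $\phi(z)<0$. This point is thus incompatible for every $\alpha$.

\subsubsection*{An oscillation sustained by memory}
Let $d=2$, $m=1$ and $\alpha(r)=r$. With $s$ and $R$ as in Proposition~\ref{prop:two}, take
\begin{gather*}
\dot z=100Rz+\big(4y(2-s)-1\big)z,\qquad\dot y=u,\\
V=\tfrac12(s+y^2),\qquad h=y+1+z_1^2 .
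\end{gather*}
Assumptions (A1)--(A3) hold. Every boundary point is compatible, since $L_gV<0<L_gh$ there. Moreover, $Y(z,0)=0$, so the memoryless model $\dot z=\phi(z)=(100R-I)z$ is globally exponentially stable. The controller is $u_\epsilon=\max\{-y/\epsilon,-b\}$, and the origin is the only equilibrium in $\Cc$.

For small $\epsilon$, the compact set $\{y\ge0,\ s\le2,\ h\le4\}$ is forward invariant. On it, $h\ge1$ and $\dot s\ge-2s$. Start at $z=(1,0)$, $y=0$, and let $\tau=\pi/100$. We claim that $s(i\tau)\ge1$ for all integers $i\ge0$.

Suppose instead that $s(i\tau)\ge1>s((i+1)\tau)$. Since $z_1^2=s\cos^2(100t)$, we have $h(x(i\tau))\ge2$. On $[i\tau,(i+1)\tau]$ it follows that $h\ge2e^{-\tau}$ and $s\le e^{2\tau}$, so
\[
y\ge2e^{-\tau}-1-e^{2\tau}\cos^2(100t).
\]
As $y\ge0$, the mean of $4y(2-s)$ over this interval is at least
\[
4(2-e^{2\tau})\big(2e^{-\tau}-1-\tfrac12e^{2\tau}\big)>1.5 .
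\]
Because $\frac d{dt}\ln s=2(4y(2-s)-1)$, this gives $s((i+1)\tau)>s(i\tau)$, a contradiction.

Thus, for all small $\epsilon$, the trajectory rotates forever at a positive distance from both the origin and the boundary of $\Cc$. Twice per turn, $\sigma(z)=1+z_1^2$ peaks. The hard constraint then keeps $h$ from falling with $\sigma$, which raises $y$ and feeds the oscillation.

\section{Conclusions}

We have determined the high-gain limit of the penalty-based safe feedback for systems of the form~\eqref{eq:regular} under (A1)--(A3). The limit keeps the barrier value as a memory state and characterizes the safe states that are attracted to the origin uniformly in the penalty parameter. With one unactuated state and a small enough parameter, equilibria are the only obstruction to convergence inside a given compact set, whether or not the CLF and CBF are compatible. With more unactuated states, oscillations can persist for all small parameters. Our thresholds on $\epsilon$ come from compactness and are not explicit. Quantifying them remains open, as does the treatment of non-convex slices and of several barrier functions.

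\end{document}
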